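\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Beyond Diffuseness: Simpler Proofs for Attention Compressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Li describe attention compressibility through three theorems, on mass
coverage, output fidelity, and task utility. We prove all three at full
strength by elementary inequalities. The main simplification is in the task
theorem, whose original proof uses an asymptotic bound on Gaussian maxima, a
lognormal law of large numbers, and a diffuseness hypothesis. One union bound
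and two expectations replace these ingredients. The diffuseness hypothesis
disappears, and the background logits may be sub-Gaussian with arbitrary
dependence. For coverage, comparing the largest weight with the smallest gives
the lower bound in one line and doubles its constant. The coverage upper bound
and the output identity keep their one-step proofs.
\end{abstract}

\section{Introduction}

A compressed key--value cache keeps a few tokens and discards the others. One
can ask how much attention mass survives, how far the output moves, and whether
the change helps or harms the task. \citet{yang2026} answer these questions in
their Theorems 3.6, 3.7, and 3.8. They present the three together as their main
results, so we prove all three.

Most of the work lies in the third. One informative token is planted among
\(n-1\) background tokens, called the bulk. The theorem locates the targets for
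which renormalized top-\(k\) attention beats exact attention. Its proof must
show that both estimators average out the noise in the bulk values, which
amounts to bounding the sum of the squared bulk weights. For exact attention,
Yang and Li use a law of large numbers. For top-\(k\), they add a hypothesis,
\emph{diffuseness}, which they regard as essential.

Our main observation is that the other assumptions already give the top-\(k\)
bound. They place the planted logit \(\log k\) above every bulk logit with high
probability, and
\[
\text{margin }\log k
\quad\Longrightarrow\quad
\text{each retained bulk weight}\le\frac1k
\quad\Longrightarrow\quad
\text{sum of their squares}\le\frac1k .
\]
The same margin shows that the planted token is retained and receives at least
half the weight. For exact attention, a lower bound on the softmax denominator
is enough, and Cauchy--Schwarz provides one.

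\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,label=\textbf{\arabic*.}]
\item \textbf{Task ordering without limit theorems.}
We obtain every conclusion of the task theorem, with the same rates and the
same range of planted logits. The proof uses no diffuseness, no independence or
Gaussianity of the logits, and no separate growth conditions on \(k\)
(Theorem~\ref{thm:task}).

\item \textbf{Dense coverage from one gap.}
The lower bound on the coverage budget needs no summation over the gap profile.
It uses the envelope at the last rank only, and it gains a factor of two
(Theorem~\ref{thm:coverage}).
\end{enumerate}

We claim no simplification of the two remaining pieces. The output theorem
splits a sum in two. The coverage upper bound is one integral comparison, and
we show that it is equivalent to the \(p\)-series estimate that this comparison
proves. Both proofs are included for completeness.

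\section{Related Work}

\paragraph{Planted-token retrieval.}
The model and the three statements come from \citet{yang2026}, and theirs is
the only earlier proof of the task theorem that we know. We keep its final
part, a conditional variance calculation followed by a midpoint comparison.
They also use the \(\log k\) margin, to bound the total retained bulk weight.
Our change is to apply it to each weight separately. A longer, uncompiled
appendix in their arXiv source contains the tail computation in our
\eqref{eq:union}, used there to show that the planted token ranks first, and
notes that this rank bound extends to sub-Gaussian logits. That version also
assumes diffuseness and uses a law of large numbers.

\citet{park2026} finds sharp retrieval thresholds for clustered Gaussian
distractors. That paper compares softmax denominators by convexity and includes
a failure bound that uses only marginal laws. It studies count correction and
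score averaging rather than top-\(k\) loss.

\paragraph{Score gaps and dispersion.}
The proof of Lemma 2.1 in \citet{velickovic2025} bounds every softmax weight by
\(e^{\delta}/n\), where \(\delta\) is the range of the logits. Our coverage
lower bound is an application of their inequality. The upper bound is the
classical estimate for best \(k\)-term approximation of a polynomially decaying
sequence \citep[see][]{devore1998}. \citet{hayase2026} use counts of score gaps
to determine critical softmax temperatures.

\paragraph{Truncation error and averaging.}
\citet{tzachristas2025} proved the head--tail error identity and the resulting
mass bound for top-\(k\) sets. The identity for general retained sets also
appears in \citet{mudarisov2026}. The role of squared weights in the variance
of an average is familiar from effective sample size \citep{kish1965}, and
\citet{li2025} study the decay of this variance in attention. The tail estimate
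we use is the standard Chernoff bound \citep{boucheron2013}.

\section{From Weight Comparisons to the Three Theorems}

This section states the results. Appendix~\ref{app:proofs} proves them without
relying on any of the papers above.

\paragraph{One-row setup.}
A row consists of logits \(\ell_1,\ldots,\ell_n\in\R\) and values
\(V_1,\ldots,V_n\in\R^d\). Put
\[
Z=\sum_j e^{\ell_j},\qquad A_j=\frac{e^{\ell_j}}{Z},\qquad O=\sum_jA_jV_j .
\]
A subscript \((j)\) denotes the \(j\)th largest entry, with ties resolved by
index. The gap at rank \(j\) and the coverage budget for \(\eta\in(0,1)\) are
\[
G(j)=\ell_{(1)}-\ell_{(j)},\qquad
K_\eta=\min\Bigl\{k\in[n]:\sum_{j\le k}A_{(j)}\ge1-\eta\Bigr\}.
\]

\subsection{Dense coverage needs only the last gap}

\begin{theorem}[Coverage; strengthens Theorem 3.6 of Yang and Li]
\label{thm:coverage}
The following hold for every row and every \(\eta\in(0,1)\).
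\begin{enumerate}[label=(\roman*)]
\item If \(\gamma>1\), \(b\ge0\), and \(G(j)\ge\gamma\log j-b\) for all \(j\),
then
\[
K_\eta\le
\left\lceil\left(\frac{e^b}{(\gamma-1)\eta}\right)^{1/(\gamma-1)}\right\rceil .
\]
\item If \(0\le\gamma'<1\), \(b'\ge0\), and \(G(n)\le\gamma'\log n+b'\), then
\[
K_\eta\ge(1-\eta)\,e^{-b'}\,n^{1-\gamma'} .
\]
In particular, \(K_\eta=\Theta(n)\) when \(\gamma'=0\) and \(b',\eta\) are
fixed.
\end{enumerate}
\end{theorem}

The original form of (ii) assumes the envelope at every rank and has an extra
factor \(1/2\) on the right.

\subsection{Output fidelity needs only a split sum}

Partition \([n]\) into nonempty sets \(S\) (retained) and \(T\) (omitted), and
set
\[
p_S=\sum_{j\in S}A_j,\qquad
O_S=\sum_{j\in S}A_jV_j,\qquad
\wt O_S=\frac{O_S}{p_S},\qquad
\bar V_T=\frac{\sum_{j\in T}A_jV_j}{1-p_S}.
\]

\begin{theorem}[Tail factorization; Theorem 3.7 of Yang and Li]
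\label{thm:tail}
If \(\norm{V_j}\le V_{\max}\) for all \(j\), then
\begin{gather*}
O=p_S\wt O_S+(1-p_S)\bar V_T,\qquad
\wt O_S-O=(1-p_S)(\wt O_S-\bar V_T),\\
\norm{\wt O_S-O}\le2V_{\max}(1-p_S).
\end{gather*}
Moreover, \(O_S+u=O\) if and only if
\(u=\sum_{j\in T}A_jV_j=(1-p_S)\bar V_T\).
\end{theorem}

\subsection{Task ordering does not need diffuseness}

\paragraph{Planted-token setup.}
Fix \(\sigma,\sigma_V,C>0\) and \(\varepsilon\in(0,1)\). The planted token
\(j^\star\) has a deterministic logit \(\mu_n\) and a deterministic value
\(V_{j^\star}\). Each logit in the bulk \(B=[n]\setminus\{j^\star\}\) satisfies
\begin{equation}\label{eq:subg}
\E e^{\lambda\ell_j}\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }\lambda\in\R .
\end{equation}
The joint law of these logits is arbitrary. The bulk values are i.i.d.\ and
independent of the logit vector, with \(\E V_j=\bar V_b\) and
\(\E\norm{V_j-\bar V_b}^2\le\sigma_V^2\). Let
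\(D=\norm{V_{j^\star}-\bar V_b}>0\). The budget \(k=k_n\in[n]\) is
deterministic, and for all large \(n\),
\begin{equation}\label{eq:band}
\sigma\sqrt{2\log n}+\log k+C\;\le\;\mu_n\;\le\;(1-\varepsilon)\log n .
\end{equation}

Let \(S\) index the \(k\) largest logits, and let
\(\wt A_j=A_j\mathbf 1\{j\in S\}/p_S\), so that \(\wt O_S=\sum_j\wt A_jV_j\).
The planted token has weight \(w_e=A_{j^\star}\) under exact attention and
\(w_s=\wt A_{j^\star}\) under top-\(k\). The target and the loss are
\[
y_\alpha=\alpha V_{j^\star}+(1-\alpha)\bar V_b,\qquad
L_\alpha(x)=\norm{x-y_\alpha},\qquad \alpha\in[0,1].
\]
We write \(X_n=\OP(r_n)\) when \(X_n/r_n\) is bounded in probability.

\begin{theorem}[Task ordering; strengthens Theorem 3.8 of Yang and Li]
\label{thm:task}
In this model, the following hold as \(n\to\infty\).
\begin{enumerate}[label=(\roman*)]
\item \(\Pr(j^\star\in S\text{ and }w_s\ge1/2)\to1\), and
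\(w_e=\OP(n^{-\varepsilon})\).
\item Uniformly in \(\alpha\),
\[
L_\alpha(O)=|\alpha-w_e|D+\OP(\sigma_Vn^{-1/2}),\qquad
L_\alpha(\wt O_S)=|\alpha-w_s|D+\OP(\sigma_Vk^{-1/2}).
\]
\item Put \(\alpha_n^\star=(w_e+w_s)/2\) and
\(\Delta_n(\alpha)=\bigl||\alpha-w_e|-|\alpha-w_s|\bigr|\). Suppose that
\(\alpha_n\in[0,1]\), possibly random, satisfies
\begin{equation}\label{eq:separation}
\frac{D\Delta_n(\alpha_n)}{\sigma_V(n^{-1/2}+k^{-1/2})}
\xrightarrow{\Pr}\infty .
\end{equation}
Then, with probability tending to one,
\(L_{\alpha_n}(O)-L_{\alpha_n}(\wt O_S)\) has the sign of
\(\alpha_n-\alpha_n^\star\). That is, exact attention wins below the midpoint
and top-\(k\) wins above it.
\end{enumerate}
\end{theorem}

\paragraph{Recovering the original statement.}
Yang and Li take i.i.d.\ \(\mathcal N(0,\sigma^2)\) bulk logits, which satisfy
\eqref{eq:subg} with equality. They further require \(k\to\infty\),
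\(\log k=o(\sqrt{\log n})\), logit-measurable \(\alpha_n\), and the diffuseness
condition
\begin{equation}\label{eq:diffuse}
\sum_{j\in B}\Bigl(\frac{\wt A_j}{1-w_s}\Bigr)^2=\OP(k^{-1}).
\end{equation}
Their conclusions (ii) and (iii) are the ones above. Their (i) asserts
retention, \(w_s=\Theta_{\Pr}(1)\), and \(w_e\le n^{-\varepsilon+\zeta_n}\)
with \(\zeta_n\to0\) in probability. This follows from ours on taking
\(\zeta_n=\log\max\{1,n^\varepsilon w_e\}/\log n\).

\section{Discussion}

\subsection{What the shorter proofs remove}

The table lists the steps that differ from the original proofs.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Yang and Li & This paper\\
\midrule
Coverage lower bound & Sum the envelope over half the ranks
 & \(A_{(n)}\le1/n\)\\
Planted top-\(k\) weight & Bound the Gaussian maximum up to \(o_{\Pr}(1)\),
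 using a \(\log\log n\) correction
 & Union bound at level \(\mu_n-\log k\)\\
Top-\(k\) noise & Assume \eqref{eq:diffuse}
 & Follows from the same event\\
Exact weights and noise & Lognormal law of large numbers
 & Two expectations\\
\bottomrule
\end{tabularx}
\end{center}

Condition \eqref{eq:diffuse} arises when the retained bulk is normalized to be
a probability distribution of its own. This divides its weights by \(1-w_s\),
which can be tiny, so that verifying the condition calls for information about
the top \(k-1\) bulk order statistics. The output, however, multiplies the bulk
average by the same factor \(1-w_s\). We never perform the division, and so
never need that information.

\subsection{Open problems}

The logits may now depend on one another, but the values must still be
independent of them. In a transformer both are computed from the same hidden
states, and selection can bias the mean of the retained values. It would be
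useful to find conditions on that dependence under which the midpoint rule
survives.

\section{Conclusion}

The margin that lets a planted token dominate its top-\(k\) set also spreads
the remaining weight thinly enough to average out the noise. Together with two
expectations for the full row, this yields the task ordering with fewer tools
and fewer hypotheses. A similar comparison between two weights gives the
coverage lower bound.

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:proofs} proves the three theorems in the order stated.
Appendix~\ref{app:scope} contains three remarks on scope, none of which is used
in the proofs.

\section{Proofs of the Three Theorems}\label{app:proofs}

\subsection{Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Write \(K=K_\eta\), and note that \(A_{(j)}=e^{-G(j)}A_{(1)}\).

For (i), the hypothesis gives \(A_{(j)}\le e^bj^{-\gamma}\). The case \(K=1\)
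is trivial. Otherwise, by the minimality of \(K\),
\[
\eta<\sum_{j\ge K}A_{(j)}\le e^b\int_{K-1}^\infty x^{-\gamma}\,dx
=\frac{e^b}{(\gamma-1)(K-1)^{\gamma-1}} .
\]
Hence the integer \(K-1\) is strictly less than the number inside the ceiling.

For (ii), the smallest weight is at most \(1/n\), so
\[
1-\eta\le KA_{(1)}=Ke^{G(n)}A_{(n)}\le Ke^{b'}n^{\gamma'-1}.
\]
When \(\gamma'=0\), this and \(K\le n\) give \(K=\Theta(n)\).
\end{proof}

\subsection{Tail factorization}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By definition, \(O-O_S=\sum_{j\in T}A_jV_j=(1-p_S)\bar V_T\), which determines
\(u\). Substituting \(O_S=p_S\wt O_S\) and rearranging gives both identities.
The norm bound follows because the weighted averages \(\wt O_S\) and
\(\bar V_T\) lie in the ball of radius \(V_{\max}\).
\end{proof}

\subsection{Task ordering}

\begin{proof}[Proof of Theorem~\ref{thm:task}]
For a weight vector \(a\), write \(Q(a)=\sum_{j\in B}a_j^2\).

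\medskip\noindent\textbf{Step 1 (top-\(k\) weights).}
Let \(\mathcal E\) be the event that \(\ell_j<\mu_n-\log k\) for all
\(j\in B\). Markov's inequality and \eqref{eq:subg} with \(\lambda=t/\sigma^2\)
give \(\Pr(\ell_j\ge t)\le e^{-t^2/(2\sigma^2)}\) for \(t>0\). By
\eqref{eq:band} and a union bound,
\begin{equation}\label{eq:union}
\Pr(\mathcal E^c)
\le n\exp\Bigl(-\frac{(\sigma\sqrt{2\log n}+C)^2}{2\sigma^2}\Bigr)
\le e^{-C\sqrt{2\log n}/\sigma}\longrightarrow0 .
\end{equation}
On \(\mathcal E\), the planted token has the largest logit, so
\(j^\star\in S\). Each of the other \(k-1\) retained tokens has weight
\(\wt A_j=w_se^{\ell_j-\mu_n}\le w_s/k\). Summing these weights, and then their
squares, gives
\begin{equation}\label{eq:topk}
1-w_s\le w_s,\qquad Q(\wt A)\le1/k .
\end{equation}

\medskip\noindent\textbf{Step 2 (exact weights).}
By Cauchy--Schwarz, \((n-1)^2\le Z\sum_{j\in B}e^{-\ell_j}\). Therefore
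\eqref{eq:subg}, at \(\lambda=-1\) and \(\lambda=2\), gives
\[
\E Z^{-1}\le\frac{e^{\sigma^2/2}}{n-1},\qquad
\E\sum_{j\in B}e^{2\ell_j}\le ne^{2\sigma^2}.
\]
By Markov's inequality these two variables are \(\OP(n^{-1})\) and \(\OP(n)\).
Since \(e^{\mu_n}\le n^{1-\varepsilon}\),
\begin{equation}\label{eq:exact}
w_e=e^{\mu_n}Z^{-1}=\OP(n^{-\varepsilon}),\qquad
Q(A)=Z^{-2}\sum_{j\in B}e^{2\ell_j}=\OP(n^{-1}).
\end{equation}
Together with Step 1, this proves (i).

\medskip\noindent\textbf{Step 3 (losses and their order).}
Let \(a\) be either \(A\) or \(\wt A\). Its entries sum to one, so
\[
\sum_ja_jV_j-y_\alpha=(a_{j^\star}-\alpha)(V_{j^\star}-\bar V_b)+\xi(a),
\qquad
\xi(a)=\sum_{j\in B}a_j(V_j-\bar V_b).
\]
Thus, for every \(\alpha\), the loss is within \(\norm{\xi(a)}\) of
\(|\alpha-a_{j^\star}|D\). Given the logits, the summands of \(\xi(a)\) are
independent and centered, so
\(\E[\norm{\xi(a)}^2\mid\ell]\le\sigma_V^2Q(a)\). Applying Markov's inequality
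conditionally,
\[
\Pr\bigl(\norm{\xi(a)}>t\sigma_V\sqrt{Q(a)}\bigr)\le t^{-2}\qquad(t>0).
\]
The bounds on \(Q\) in \eqref{eq:topk} and \eqref{eq:exact} now give (ii).

By (i), \(w_e<w_s\) with probability tending to one. In that case \(\alpha_n\)
is nearer to \(w_s\) than to \(w_e\) exactly when it exceeds their midpoint.
Subtracting the two expansions in (ii) therefore gives
\[
L_{\alpha_n}(O)-L_{\alpha_n}(\wt O_S)
=\operatorname{sgn}(\alpha_n-\alpha_n^\star)\,D\Delta_n(\alpha_n)
+\OP\bigl(\sigma_V(n^{-1/2}+k^{-1/2})\bigr).
\]
By \eqref{eq:separation}, the first term exceeds the remainder in absolute
value with probability tending to one. This proves (iii).
\end{proof}

\section{Scope of the Simplification}\label{app:scope}

\paragraph{The coverage upper bound contains the \(p\)-series estimate.}
The only analytic fact used for Theorem~\ref{thm:coverage}(i) is
\begin{equation}\label{eq:pseries}
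\sum_{i=k+1}^{M}i^{-\gamma}\le\frac{k^{1-\gamma}}{\gamma-1}
\qquad(1\le k<M,\ \gamma>1).
\end{equation}
Conversely, that part of the theorem implies \eqref{eq:pseries}. For a large
integer \(m\), take the row of length \(mM\) with \(e^{\ell_1}=1\) and
\(e^{\ell_j}=\max\{j,mk\}^{-\gamma}\) for \(j\ge2\). It satisfies the envelope
with \(b=0\). At \(\eta=(mk)^{1-\gamma}/(\gamma-1)<1\), the theorem gives
\(K_\eta\le mk\). Grouping the tail into blocks of length \(m\), we get
\[
m^{1-\gamma}\sum_{i=k+1}^Mi^{-\gamma}
\le\sum_{j>mk}e^{\ell_j}
\le\frac{\eta}{1-\eta}\sum_{j\le mk}e^{\ell_j}
\le\frac{\eta}{1-\eta}\bigl(1+(mk)^{1-\gamma}\bigr).
\]
Dividing by \(m^{1-\gamma}\) and letting \(m\to\infty\) yields
\eqref{eq:pseries}. Any proof of the coverage upper bound therefore also proves
this estimate, with its constant.

\paragraph{The law of large numbers can fail in our model.}
If all bulk logits equal a single variable \(g\sim\mathcal N(0,\sigma^2)\),
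then \((n-1)^{-1}\sum_{j\in B}e^{\ell_j}=e^g\) has no deterministic limit.
Theorem~\ref{thm:task} still applies.

\paragraph{The constant \(1/2\) is a convenience.}
The proof of Yang and Li gives \(w_s\ge(1+e^{-C+o_{\Pr}(1)})^{-1}\), although
their theorem states only \(w_s=\Theta_{\Pr}(1)\). Step 1 gives this as well.
For any fixed \(c\in(0,C)\), lower the level defining \(\mathcal E\) by \(c\).
Then \eqref{eq:union} holds with \(C-c\) in place of \(C\), and the first
inequality in \eqref{eq:topk} becomes \(1-w_s\le e^{-c}w_s\).

\end{document}
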